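\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{titlesec}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\setlist{nosep}
\setlist[enumerate]{label=(\roman*)}
\titleformat{\section}{\centering\normalfont\scshape}{\thesection.}{0.5em}{}
\titleformat{\subsection}{\centering\normalfont}{\thesubsection}{0.6em}{\itshape}
\titleformat{\paragraph}[runin]{\normalfont\itshape}{}{0pt}{}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}

\title{\large\textbf{Lone Wolves and Lattices under Adverse Selection}}
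\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian stable outcomes in one-to-one matching with transfers, privately informed workers and a fixed information structure. \citet{li} proves Lone Wolf and lattice theorems under assumptions that exclude adverse selection in job-to-job moves. We replace these assumptions by a condition that is necessary and sufficient for the generic results, where genericity refers to constants added to the firms' values of workers. Each path and cycle of agents receives an explicit index. The unmatched agents are generically the same in all stable outcomes if and only if no path has a negative index. The lattice property holds generically if and only if no path or cycle does, and then there is generically at most one stable matching. When job-to-job offers reveal nothing about the incumbent's value, these conclusions and firm-side Lone Wolf hold if a type who would move for one dollar less is worth at most one dollar less to the new employer. The earlier bound was zero, and no bound above one suffices. The same conclusions hold with monotone firm values and supermodular worker values if any two workers' types are independent or identically distributed given what firms commonly know. For markets with at least three firms, we identify the patterns of correlation that preserve the generic results for all comonotone values. When firms observe their own workers, the lattice property holds generically, but it can fail even if all outcomes match the same agents.

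\medskip
\noindent\textsc{Keywords.} Matching, adverse selection, Bayesian stability, Lone Wolf, lattice, uniqueness.

\noindent\textsc{JEL classification.} C78, D82, D83.
\end{abstract}

\section{Introduction}

How much adverse selection can a matching market bear before it loses its classical structure? In the assignment game, an agent whom one stable outcome leaves alone receives nothing in any stable outcome, and stable payoffs form a lattice \citep{ss,dg}. These are the \emph{Lone Wolf} and \emph{lattice} properties. When workers have private information, an offer may draw some types and not others. \citet{li} shows that both properties can then fail within a \emph{stratum}, the set of Bayesian stable outcomes at one type profile and one information structure.

Li also proves three positive results. A firm that is unmatched somewhere in a stratum earns zero throughout it. For generic firm values, the unmatched agents are the same throughout the stratum. And outcomes with the same unmatched agents have a join and a meet. The hypothesis is either that workers' values are additively separable, or that posteriors are independent across workers and values are \emph{comonotone}, meaning that a type who is keener to move to a firm is never worth less to it. Either hypothesis excludes all adverse selection in job-to-job moves. This leaves out the standard vertical market, in which every firm prefers abler workers and abler workers gain more from better firms, because the types keenest to move down are then the least able.

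Our first result finds the weakest hypothesis of this kind. Li's assumptions are unaffected when a constant is added to a firm's value of a worker. We call such constants \emph{levels}. To every path and cycle of workers and firms we assign an index, computed from the primitives and independent of levels. Theorem~\ref{thm:exact} holds for all values, all full-support priors and all partitions. The unmatched agents are invariant at generic levels if and only if every path has a nonnegative index. The lattice property holds at generic levels if and only if every path and every cycle does. In that case more is true: at generic levels, all outcomes in the stratum have the same matching. The theorem also gives the largest payoff that a lone wolf can earn as levels vary, and hence an exact condition for the firm-side property.

Our second result shows that a definite amount of adverse selection is harmless. Suppose that a type who would change jobs for one dollar less is worth at most $\kappa$ dollars less to the new employer, and that acceptance of such an offer says nothing about the value of the worker who would be replaced. Both of Li's hypotheses imply this with $\kappa=0$. We obtain the firm-side property, generic uniqueness and the generic lattice property for all $\kappa\le1$ (Theorem~\ref{thm:bounded}). Without genericity, outcomes with the same unmatched agents have joins and meets if $\kappa<\frac12$, or if $\kappa<1$ and information cells are product sets (Theorem~\ref{thm:lattice}). None of the three bounds can be improved.

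Adverse selection of any strength is harmless if it affects only one of the two firms that compete for a worker, provided that types are pairwise independent given what firms commonly know (Theorem~\ref{thm:onesided}). The same theorem covers common values. In the vertical market, independence can be replaced by identical marginal distributions, with arbitrary correlation (Corollary~\ref{cor:vertical}).

Finally, we take up two questions from Section~7 of \citet{li}. With at least three firms, Theorem~\ref{thm:corr} determines which patterns of correlation preserve the generic results for all comonotone values. Proposition~\ref{prop:obs} shows that when firms observe their own workers' types, the generic lattice theorem needs no assumption on values, whereas its non-generic version is false in general.

After a review of the literature, Section~\ref{sec:model} sets out the model and Section~\ref{sec:exact} gives the exact condition. Section~\ref{sec:bounded} treats bounded adverse selection, and Section~\ref{sec:further} treats one-sided selection, correlation and observability. Section~\ref{sec:conclusion} lists what remains open. The appendix contains the proofs.

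\paragraph{Related literature.}
Under complete information, the two properties go back to \citet{mw} and \citet{knuth} without transfers, and to \citet{ss} and \citet{dg} with transfers. Under incomplete information, \citet{lmps} introduce a belief-free stability concept and study monotone supermodular markets, and \citet{peralta} proves a Lone Wolf theorem for that concept. Bayesian stability is due to \citet{liu}, and \citet{ch} extend it to heterogeneous partitions. \citet{li} credits the comparison within one information structure to \citet{hu}, who works without transfers.

The closest paper is \citet{li}. We take from it the model, the observation that failures arise from adverse selection in both directions, the treatment of unemployed workers through rehiring and information rents, and the construction of joins by recombining components. Averaging the no-blocking inequalities and then applying assignment duality is the approach to Bayesian efficiency in \citet{liu}. Testing a system of difference inequalities on its cycles is standard; see \citet{rochet}. What we add is an exact measure of the effect of selection on each inequality, a converse construction that turns any negative index into a robust failure, and the resulting domains and thresholds.

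\section{The matching market}\label{sec:model}

The model is that of \citet{li}. There are finite sets $I$ of workers and $J$ of firms. Worker $i$ privately knows his type, an element of a finite set $T_i$. A common prior $\beta$ has full support on $T=\prod_iT_i$. If $i$ works for $j$ at the wage $p_i$ and the type profile is $s$, the worker gets $a_{ij}(s)+p_i$ and the firm gets $b_{ij}(s)-p_i$. Both $a_{ij}(s)$ and $b_{ij}(s)$ depend on $s_i$ only.

\subsection{Bayesian stability}

An \emph{outcome} $(\mu,p)$ is a one-to-one matching together with wages. The symbol $0$ stands for the absence of a partner: $\mu(x)=0$ if agent $x$ is unmatched, $a_{i0}=b_{0j}=0$, $p_0=0$, and $p_i=0$ if worker $i$ is unmatched.

Firm $j$ has a partition $\Pi_j$ of $T$. Let $t$ be the true profile, and let $K$ be the smallest event that contains $t$ and is a union of cells of every $\Pi_j$. This is what the firms commonly know. From now on, a \emph{cell} means a cell contained in $K$. Information is \emph{public} if $K$ is itself a cell of every firm. We write
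\[
\bar f:=\E[f\mid K],\qquad \E_K[f\mid D]:=\E[f\mid K\cap D],\qquad \tilde b_{ij}(s):=\E[b_{ij}\mid\Pi_j(s)].
\]
Payoffs at $s$ are $u_i(s):=a_{i\mu(i)}(s)+p_i$ and $v_j(s):=\tilde b_{\mu(j)j}(s)-p_{\mu(j)}$.

\begin{definition}\label{def:stable}
A worker $i$ and a firm $j\ne\mu(i)$ \textbf{block} $(\mu,p)$ at $s$ if there is a wage $q$ such that $s$ lies in $D:=\{s'\in T:a_{ij}(s')+q>u_i(s')\}$ and
\[
\E[b_{ij}\mid\Pi_j(s)\cap D]-q>\E[b_{\mu(j)j}\mid\Pi_j(s)\cap D]-p_{\mu(j)}.
\]
The outcome is \textbf{Bayesian stable} if, at every $s\in K$, all payoffs are nonnegative and no pair blocks.\footnote{This is the definition of \citet{ch} and \citet{li}. Li's results also hold for the variant in \citet{liu}, which truncates the right-hand side at zero. We do not treat that variant.}
\end{definition}

Unless stated otherwise, $t$, $\Pi$, $\beta$ and $a$ are fixed. The \emph{stratum} $S(b)$ is the set of Bayesian stable outcomes when firm values are $b$. It may be empty.

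\subsection{Structural properties}

\begin{definition}
The following are properties of $S(b)$.
\begin{enumerate}
\item \textbf{Firm-side Lone Wolf}: if some outcome leaves firm $j$ unmatched, then $v_j(t)=0$ in all outcomes.
\item \textbf{Matched-set Lone Wolf}: all outcomes leave the same agents unmatched.
\item \textbf{Uniqueness}: all outcomes have the same matching.
\item The \textbf{lattice property}: any two outcomes have a join and a meet. A \emph{join} is an outcome in $S(b)$ that, at $t$, gives each worker the higher and each firm the lower of their two payoffs. A \emph{meet} does the opposite.
\end{enumerate}
\end{definition}

The \emph{level class} of $b$ is the affine space
\[
[b]:=\bigl\{(b_{ij}+\lambda_{ij})_{i,j}:\ \lambda\in\R^{I\times J}\bigr\}.
\]
Its members differ in how much each firm values each worker, but not in how that value depends on the worker's type. Each hypothesis in Theorems~1--6 of \citet{li} that restricts the form of values or of beliefs holds on all of $[b]$ if it holds at $b$.

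\section{An exact condition}\label{sec:exact}

We first rewrite a stratum as an assignment game with corrected constraints. Adding up the corrections along a path or a cycle then gives the index.

\subsection{Selection premiums}

Suppose that firm $j$, whose partner is $k\in(I\cup\{0\})\setminus\{i\}$, approaches worker $i$, whose partner is $\ell\in(J\cup\{0\})\setminus\{j\}$. The worker's \emph{eagerness} to move is $\delta_{ij\ell}:=a_{ij}-a_{i\ell}$. With $\delta=\delta_{ij\ell}$ and $f=b_{ij}-b_{kj}$, define the \emph{selection premium}
\begin{equation}\label{eq:sigma}
\sigma_{ij}^{\ell k}:=\max_{s\in K}\Bigl\{\delta(s)+\E\bigl[f\mid\Pi_j(s)\cap\{\delta\ge\delta(s)\}\bigr]\Bigr\}-\bar\delta-\bar f .
\end{equation}
The expression in braces corresponds to the offer that type $s_i$ just accepts. Aiming at eager types saves wages, which is the first term, and changes what the firm expects to gain from the replacement, which is the second. The premium compares the best such offer with the average gain from the move. It can have either sign.

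Let $\alpha_{ij}:=\bar a_{ij}+\bar b_{ij}$ be the average surplus of the pair. Define the \emph{rents} of the worker and of the firm by
\[
\rho_{ij}(s):=a_{ij}(s)-\min_Ka_{ij},\qquad \rho_{ji}(s):=\tilde b_{ij}(s)-\min_K\tilde b_{ij}.
\]
Premiums and rents are constant on each level class.

\begin{lemma}[Linear description]\label{lem:linear}
An outcome $(\mu,p)$ belongs to $S(b)$ if and only if
\begin{align}
\bar u_i\ge\bar\rho_{ij}\quad\text{and}\quad\bar v_j&\ge\bar\rho_{ji} &&\text{whenever }\mu(i)=j,\label{eq:IR}\\
\bar u_i+\bar v_j&\ge\alpha_{ij}+\sigma_{ij}^{\mu(i)\mu(j)} &&\text{whenever }\mu(i)\ne j.\label{eq:NB}
\end{align}
Two outcomes in $S(b)$ with the same matching have a join and a meet with that matching. If $S(b)$ is nonempty and has the lattice property, then it contains an outcome that is best for all workers and worst for all firms at $t$, and another for which the reverse is true.
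\end{lemma}

In particular, uniqueness implies the lattice property, whatever the values and beliefs.

\subsection{The index of a chain}

A \emph{chain} is a sequence $c=(x_0,\dots,x_N)$ in which workers and firms alternate, of one of two kinds. In a \emph{path}, $N\ge1$ and the agents are distinct; $x_0$ and $x_N$ are its \emph{endpoints}. In a \emph{cycle}, $N\ge4$, $x_N=x_0$, and there is no other repetition. Agents on $c$ who are not endpoints are \emph{interior}. The edges are $e_r=\{x_{r-1},x_r\}$. For an edge $e=\{i,j\}$, put $\sigma_e:=\sigma_{ij}^{\ell k}$, where $\ell$ is the other neighbor of $i$ on $c$ and $k$ is the other neighbor of $j$. A missing neighbor is $0$.

\begin{definition}
The \textbf{index} of a chain $c$ is
\[
\Sigma(c):=
\begin{cases}
\sum_{r=1}^N\sigma_{e_r}+\bar\rho_{x_0x_1}+\bar\rho_{x_Nx_{N-1}} & \text{if $c$ is a path,}\\[3pt]
\sum_{r=1}^N\sigma_{e_r} & \text{if $c$ is a cycle.}
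\end{cases}
\]
\end{definition}

Let $\mu_c$ be the set of edges that $c$ traverses from a firm to a worker, and $\hat\mu_c$ the set of its other edges. Given outcomes $(\mu,p)$ and $(\hat\mu,\hat p)$, the pairs matched in exactly one of them form disjoint paths and cycles. Each can be written as a chain $c$ with $\mu_c\subseteq\mu$ and $\hat\mu_c\subseteq\hat\mu$, and we then say that $c$ \emph{separates} the outcomes. Write $\Delta_i:=\hat u_i-u_i$ for a worker's gain and $\Delta_j:=v_j-\hat v_j$ for a firm's loss. Consider the following system, with one unknown $y_x$ for each agent on $c$:
\begin{equation}\label{eq:system}
\begin{gathered}
y_{x_r}-y_{x_{r-1}}\ge\sigma_{e_r}\quad(r=1,\dots,N),\\
y_{x_0}\ge\bar\rho_{x_0x_1}\quad\text{and}\quad-y_{x_N}\ge\bar\rho_{x_Nx_{N-1}}\quad\text{if $c$ is a path.}
\end{gathered}
\end{equation}
The left-hand sides sum to zero, so the slacks sum to $-\Sigma(c)$. Conversely, solving for $y_{x_0},y_{x_1},\dots$ in turn produces any nonnegative slacks with this sum.

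\begin{lemma}[Separating chains]\label{lem:chain}
If $c$ separates two outcomes in $S(b)$, then $y_x=\bar\Delta_x$ solves \eqref{eq:system}. Conversely, for every chain $c$ and every solution $y$ of \eqref{eq:system}, there are $b'\in[b]$ and two outcomes in $S(b')$ with matchings $\mu_c$ and $\hat\mu_c$ such that $\bar\Delta_x=y_x$ on $c$.
\end{lemma}

Thus a chain with a positive index never separates stable outcomes. A chain with index zero can do so only if every inequality binds. A chain with a negative index does so at suitable levels with every inequality strict.

\begin{theorem}[Exact condition]\label{thm:exact}
Fix $t$, $\Pi$, $\beta$ and $a$. There is a finite union $\cH$ of affine hyperplanes in the space of firm values, none of which contains a level class, such that the following hold for every $b$.
\begin{enumerate}
\item If every path has a nonnegative index, matched-set Lone Wolf holds at every $b'\in[b]\setminus\cH$. If some path has a negative index, there is an open set of firm values, meeting $[b]$, on which each endpoint of that path is unmatched in one stable outcome and has a positive payoff at $t$ in another.
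\item If every chain has a nonnegative index, uniqueness and the lattice property hold at every $b'\in[b]\setminus\cH$. Otherwise both fail on an open set of firm values that meets $[b]$.
\item Fix an agent $x$, and consider the strata $S(b')$, $b'\in[b]$, in which some outcome leaves $x$ unmatched. The largest payoff at $t$ that $x$ receives in any outcome of these strata is
\[
\max\bigl\{\rho_{x_0x_1}(t)-\Sigma(c):\ c\text{ is a path with }x_0=x\text{ and }\Sigma(c)\le0\bigr\},
\]
or zero if there is no such path. Firm-side Lone Wolf therefore holds on all of $[b]$ if and only if this number is zero for every firm.
\end{enumerate}
\end{theorem}

The set $\cH$ is the same in all results below. It meets each level class in a closed set of measure zero, so parts (i) and (ii) are equivalences. They show that no weaker hypothesis that is invariant to levels can give the generic Lone Wolf or lattice theorem. Part (ii) also shows that the generic lattice property and generic uniqueness are the same property.

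\subsection{Tests involving one worker}

It is convenient to name the full set of positive conclusions.

\begin{definition}
The market is \textbf{regular} if firm-side Lone Wolf holds at every $b'\in[b]$, and uniqueness, matched-set Lone Wolf and the lattice property hold at every $b'\in[b]\setminus\cH$.
\end{definition}

\begin{lemma}[Threshold offers]\label{lem:offers}
Let $\delta$ and $f$ be as in \eqref{eq:sigma}. For every value $z$ that $\delta$ takes on $K$,
\begin{equation}\label{eq:threshold}
\sigma_{ij}^{\ell k}\ \ge\ z-\bar\delta+\E_K[f\mid\delta\ge z]-\bar f .
\end{equation}
Under public information, $\sigma_{ij}^{\ell k}$ equals the largest of these bounds. In all cases $\sigma_{ij}^{0k}+\bar\rho_{ij}\ge0$.
\end{lemma}

The last inequality is an averaged form of the rehiring lemma of \citet{li}. It shows that a worker at the end of a path never lowers the index. Only interior workers need to be controlled.

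\begin{corollary}\label{cor:twoway}
The market is regular if
\begin{equation}\label{eq:twoway}
\sigma_{ij}^{\ell k}+\sigma_{i\ell}^{jk'}\ge0
\end{equation}
for every worker $i$, all firms $j\ne\ell$, and all $k,k'\in(I\cup\{0\})\setminus\{i\}$.
\end{corollary}

When types are independent and firms learn about each worker separately, a test of this size is also necessary.

\begin{corollary}\label{cor:local}
Suppose that $\beta(\cdot\mid K)$ is a product distribution on $K=\prod_iK_i$, and that each firm's partition of $K$ is a product of partitions of the sets $K_i$. Then all chains have nonnegative indices if and only if all paths $(j,i,\ell)$ with one worker and two firms do. If information is public, then with $\delta=\delta_{ij\ell}$ and $z$ ranging over $\delta(K)$,
\[
\Sigma(j,i,\ell)=\max_z\bigl\{\E_K[b_{ij}\mid\delta\ge z]+z\bigr\}+\max_z\bigl\{\E_K[b_{i\ell}\mid\delta\le z]-z\bigr\}-\bar b_{ij}-\bar b_{i\ell}.
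\]
\end{corollary}

\begin{example}[Two types]\label{ex:two}
A worker $i$ has type $H$ with probability $\pi$ and type $L$ otherwise. Firms $A$ and $B$ are uninformed. Let $\eta:=\delta_{iAB}(H)-\delta_{iAB}(L)>0$, and measure the adverse selection that each firm faces by
\[
\kappa_A:=\frac{b_{iA}(L)-b_{iA}(H)}{\eta},\qquad\kappa_B:=\frac{b_{iB}(H)-b_{iB}(L)}{\eta}.
\]
The premiums on the path $(A,i,B)$ are $\eta\max\{(1-\pi)(1-\kappa_A),-\pi\}$ for $A$ and $\eta\max\{\pi(1-\kappa_B),-(1-\pi)\}$ for $B$. Hence
\[
\Sigma(A,i,B)=\eta\max\bigl\{1-(1-\pi)\kappa_A-\pi\kappa_B,\ -(1-\pi)\kappa_A,\ -\pi\kappa_B,\ -1\bigr\}.
\]
The market fails to be regular exactly when
\begin{equation}\label{eq:twotypes}
\kappa_A>0,\qquad\kappa_B>0,\qquad(1-\pi)\kappa_A+\pi\kappa_B>1 .
\end{equation}
By comparison, comonotonicity requires both $\kappa_A\le0$ and $\kappa_B\le0$. Example~1 of \citet{li} has $\eta=9$, $\pi=\frac12$ and $\kappa_A=\kappa_B=\frac{11}9$, so its index is $-2$. The largest stable payoffs of the two firms there are $\frac32$ and $\frac12$, which together exhaust the slack.
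\end{example}

\section{Bounded adverse selection}\label{sec:bounded}

By \eqref{eq:twotypes}, a failure needs adverse selection that is both strong and present in both directions. This section bounds its strength, and the next restricts its direction.

\subsection{Assumptions}

\begin{assumption}[Adverse selection at most $\kappa$]\label{ass:kappa}
For a given $\kappa\ge0$, every worker $i$, all firms $j\ne\ell$ and all $s,s'\in T$ with $\delta_{ij\ell}(s)>\delta_{ij\ell}(s')$,
\begin{equation}\label{eq:kappa}
b_{ij}(s')-b_{ij}(s)\le\kappa\bigl(\delta_{ij\ell}(s)-\delta_{ij\ell}(s')\bigr).
\end{equation}
\end{assumption}

\begin{assumption}[No news about incumbents]\label{ass:news}
For all workers $i\ne k$, all firms $j\ne\ell$ and all $s\in K$,
\begin{equation}\label{eq:news}
\E\bigl[b_{kj}\mid\Pi_j(s)\cap\{\delta_{ij\ell}=\delta_{ij\ell}(s)\}\bigr]=\tilde b_{kj}(s).
\end{equation}
\end{assumption}

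Comonotonicity is Assumption~\ref{ass:kappa} with $\kappa=0$. Independence of each firm's posterior across workers implies Assumption~\ref{ass:news}, and it makes every cell a product set. Additive separability makes each $\delta_{ij\ell}$ with $j,\ell\in J$ constant, so it implies both assumptions with $\kappa=0$. With three or more firms, the comonotone values can have empty interior. For $\kappa>0$, Assumption~\ref{ass:kappa} holds on a neighborhood of every $b$ that does not depend on types.

\subsection{Results}

\begin{theorem}[Lone Wolf and uniqueness]\label{thm:bounded}
If Assumption~\ref{ass:kappa} holds with $\kappa\le1$ and Assumption~\ref{ass:news} holds, the market is regular.
\end{theorem}

The proof uses the offer that only the most eager types in a cell accept. These types may be the least valuable, but for $\kappa\le1$ the saving in wages covers the loss relative to an average type. They need not include the true type, since stability is required throughout $K$. This is the source of the gain over an argument conducted at $t$ alone.

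The next result applies on $\cH$ as well.

\begin{theorem}[Lattice]\label{thm:lattice}
Suppose that Assumptions~\ref{ass:kappa} and~\ref{ass:news} hold, and that either $\kappa<\frac12$, or $\kappa<1$ and every cell of every firm is a product set. Then any two outcomes in $S(b)$ with the same unmatched agents have a join and a meet. In particular, matched-set Lone Wolf implies the lattice property.
\end{theorem}

\begin{proposition}[Sharpness]\label{prop:sharp}
Each of the following occurs in a market that satisfies Assumptions~\ref{ass:kappa} and~\ref{ass:news}.
\begin{enumerate}
\item For any $\kappa>1$, with uninformed firms, firm-side Lone Wolf, matched-set Lone Wolf and the lattice property each fail on a nonempty open set of levels.
\item For $\kappa=1$, with uninformed firms, matched-set Lone Wolf holds and the lattice property fails.
\item For $\kappa=\frac12$, with a cell that is not a product set, matched-set Lone Wolf holds and the lattice property fails.
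\end{enumerate}
\end{proposition}

Proposition~8 of \citet{li} builds a failure from any two-type violation of comonotonicity at one firm. This is consistent with Theorem~\ref{thm:bounded}, because that construction is free to choose the rival firm's values. By \eqref{eq:twotypes}, it must make the rival's adverse selection strong when the first firm's is weak.

\section{One-sided selection, correlation and observability}\label{sec:further}

Say that two workers are \emph{linked} if their types are dependent under $\beta(\cdot\mid K)$. The first two subsections restrict links and place no restriction on the firms' partitions of $K$. In particular, a firm's own information may induce any correlation in its posterior.

\subsection{Adverse selection in one direction}

\begin{theorem}\label{thm:onesided}
Suppose that no two workers are linked. Suppose also that, for each worker $i$ and each pair of firms $j\ne\ell$, at least one of the following holds:
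\begin{enumerate}[label=(\alph*)]
\item the condition of Assumption~\ref{ass:kappa} holds with $\kappa=1$ for $(i,j,\ell)$ and for $(i,\ell,j)$;
\item for some $\omega\in[0,1]$, the function $\omega b_{ij}-(1-\omega)b_{i\ell}$ is at least as high at $s$ as at $s'$ whenever $\delta_{ij\ell}(s)>\delta_{ij\ell}(s')$.
\end{enumerate}
Then the market is regular.
\end{theorem}

With $\omega\in\{0,1\}$, condition (b) asks for comonotonicity at just one of the two firms. With $\omega=\frac12$ it covers \emph{common values}, $b_{ij}(s)=g_i(s_i)+h_{ij}$, for arbitrary worker values.

When each worker has two types, the restriction on values cannot be weakened without restricting the prior. If (a) and (b) both fail, then in the notation of Example~\ref{ex:two} both $\kappa_A$ and $\kappa_B$ are positive and one exceeds $1$. Some independent prior then satisfies \eqref{eq:twotypes}, and the market with uninformed firms is not regular.

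\begin{corollary}[Vertical markets]\label{cor:vertical}
Suppose that types are real numbers, each firm $j$ has a real characteristic $w_j$, and
\[
a_{ij}(s)=\nu(s_i,w_j),\qquad b_{ij}(s)=\phi(s_i,w_j),
\]
where $\nu$ is supermodular and $\phi$ is nondecreasing in its first argument. If any two linked workers have the same marginal distribution under $\beta(\cdot\mid K)$, the market is regular.
\end{corollary}

These are markets of the kind studied by \citet{lmps}. They violate comonotonicity whenever $\nu$ is strictly supermodular, $\phi$ is strictly increasing in the type, two firms have different characteristics, and some worker has two or more types.

\subsection{Correlated types}

Example~4 of \citet{li} shows that correlation can defeat the firm-side property under comonotonicity. In that example one worker is linked to two others. This turns out to be the only obstruction to the Lone Wolf results, while a single link is enough to obstruct the lattice result.

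\begin{theorem}\label{thm:corr}
Suppose that there are at least three firms. Fix $\beta$, $t$ and $K$, and consider all comonotone values and all information structures whose common-knowledge event at $t$ is $K$.
\begin{enumerate}
\item If no worker is linked to two others, firm-side Lone Wolf holds in all these markets, and so does matched-set Lone Wolf when $b\notin\cH$. Otherwise both fail in one of these markets and at all nearby firm values.
\item If no two workers are linked, all these markets are regular. Otherwise the lattice property fails in one of them and at all nearby firm values.
\end{enumerate}
\end{theorem}

\subsection{Observability within matched pairs}

Call an outcome \emph{observable} if each employed worker's type is constant on every cell of his employer. \citet[Section~7]{li} notes that the Lone Wolf results hold among such outcomes for arbitrary values, and asks whether the lattice results do.

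\begin{proposition}\label{prop:obs}
Let the values and the full-support prior be arbitrary.
\begin{enumerate}
\item If $b\notin\cH$, the observable outcomes in $S(b)$ have the same matching, and any two of them have an observable join and meet.
\item If every cell is a product set, any two observable outcomes in $S(b)$ with the same unmatched agents have an observable join and meet.
\item There is a market in which every outcome in $S(b)$ is observable and matches all agents, and the lattice property fails.
\end{enumerate}
\end{proposition}

\section{Concluding remarks}\label{sec:conclusion}

The Lone Wolf and lattice properties do not require the absence of adverse selection. A firm that loses on the quality of eager types also pays them less, and a loss on one edge of a chain can be offset on another. The generic properties hold exactly when these effects add up to a nonnegative number on every relevant chain. The necessity is relative to a level class: a market with a negative index may still have the properties at particular levels. Three questions remain.

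\paragraph{Conditions that do not involve the prior.} For independent priors and two types per worker, Theorem~\ref{thm:onesided} gives the largest domain of values. We do not know a comparably simple description with more types.

\paragraph{Computation.} Corollary~\ref{cor:local} reduces the exact condition to paths with three agents. With general correlation there are exponentially many chains, and we have not determined the complexity of testing them.

\paragraph{Existence.} Lemma~\ref{lem:linear} reduces the stability of a given matching to a linear system. It does not say which information structures support some stable matching.

\appendix
\titleformat{\section}{\centering\normalfont\scshape}{Appendix \thesection:}{0.5em}{}
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:exact}}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
If $\mu(i)=j$, then on $K$ the functions $u_i-\rho_{ij}$ and $v_j-\rho_{ji}$ are constant and equal to $\min_Ku_i$ and $\min_Kv_j$. So payoffs are nonnegative on $K$ if and only if \eqref{eq:IR} holds.

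Let $\mu(i)=\ell\ne j$ and $\mu(j)=k$. Let $\delta$ and $f$ be as in \eqref{eq:sigma}, and let $W$ be the maximum there. Since $\bar u_i+\bar v_j-\alpha_{ij}=p_i-p_k-\bar\delta-\bar f$, inequality \eqref{eq:NB} says that $p_i-p_k\ge W$. The offer $q$ is accepted on $D=\{\delta>p_i-q\}$, and it blocks at $s\in D$ if and only if $\E[f\mid\Pi_j(s)\cap D]>q-p_k$.

Suppose that $q$ blocks at $s\in K$, and let $s^*$ minimize $\delta$ on $\Pi_j(s)\cap D$. This event equals $\Pi_j(s^*)\cap\{\delta\ge\delta(s^*)\}$, and $\delta(s^*)>p_i-q$. Hence $W>p_i-p_k$. Conversely, suppose that $W>p_i-p_k$ and let $s$ attain $W$. For small $\varepsilon>0$, the offer $q=p_i-\delta(s)+\varepsilon$ has $D=\{\delta\ge\delta(s)\}$ and blocks at $s$. This proves the first claim.

For a fixed matching, the constraints are an upper and a lower bound on each wage and inequalities $p_i-p_k\ge W$ in which $W$ does not depend on wages. Their solution set is compact and is closed under coordinatewise maximum and minimum. These two operations give a join and a meet. Finally, there are finitely many matchings, so each payoff at $t$ attains its maximum and its minimum on a nonempty $S(b)$. Take a best outcome for each worker and a worst outcome for each firm. Their iterated join is best for all workers and worst for all firms. The other extreme outcome is obtained symmetrically from meets.
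\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Suppose that $c$ separates two outcomes, stable or not. Let $e=\{i,j\}\in\mu_c$, so that $j$ precedes $i$ and $\alpha_{ij}=\bar u_i+\bar v_j$. The other neighbors of $i$ and $j$ on $c$ are their partners under $\hat\mu$. Constraint \eqref{eq:NB} for this pair in $(\hat\mu,\hat p)$ is therefore $\bar\Delta_i-\bar\Delta_j\ge\sigma_e$. In the same way, if $e\in\hat\mu_c$, then $i$ precedes $j$ and \eqref{eq:NB} in $(\mu,p)$ is $\bar\Delta_j-\bar\Delta_i\ge\sigma_e$.

On a path, $x_0$ is a firm matched only under $\mu$ or a worker matched only under $\hat\mu$. In either case its payoff when matched is $\Delta_{x_0}$. Similarly, the payoff of $x_N$ when matched is $-\Delta_{x_N}$. So \eqref{eq:system}, with $y=\bar\Delta$, consists exactly of the constraints \eqref{eq:NB} for the edges and the constraints \eqref{eq:IR} for the endpoints. This proves the first claim.

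For the converse, use the matchings $\mu_c$ and $\hat\mu_c$, and prescribe average payoffs as follows. Give each interior agent $x$ two payoffs that exceed every average rent and satisfy $\bar\Delta_x=y_x$. On a path, give $x_0$ the payoff $y_{x_0}$ and $x_N$ the payoff $-y_{x_N}$ when they are matched. For each edge $\{i,j\}$, choose its level so that $\alpha_{ij}$ is the sum of the payoffs prescribed for $i$ and $j$ in the outcome that matches them, and choose the wage that delivers these payoffs. For every other pair, choose the level so low that
\begin{equation}\label{eq:off}
\alpha_{ij}<0\qquad\text{and}\qquad\alpha_{ij}+\sigma_{ij}^{\ell k}<0\quad\text{for all }\ell,k.
\end{equation}
Premiums and rents are unchanged. The constraints for edges and endpoints hold by \eqref{eq:system}, so all average payoffs are nonnegative. All other constraints of Lemma~\ref{lem:linear} then hold strictly.
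\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Step 1: the hyperplanes.} For a chain $c$, let $R_c$ be the sum of the endpoint terms $\bar\rho$ in $\Sigma(c)$ over those endpoints that $\mu_c$ covers, and define
\[
F_c(b):=\sum_{e\in\mu_c}\alpha_e-\sum_{e\in\hat\mu_c}(\alpha_e+\sigma_e)-R_c .
\]
This is the minimum of finitely many affine functions of $b$, one for each choice of a profile in each maximum \eqref{eq:sigma} and in each minimum that defines a firm's rent. Adding levels $\lambda$ changes each of these functions by $\sum_{e\in\mu_c}\lambda_e-\sum_{e\in\hat\mu_c}\lambda_e$. So the zero set of each is an affine hyperplane that contains no level class. Let $\cH$ be the union of these hyperplanes over all chains.

\emph{Step 2: a chain with a nonnegative index separates two outcomes in $S(b')$ only if $b'\in\cH$.} The slacks in \eqref{eq:system} are nonnegative and sum to $-\Sigma(c)\le0$, so all are zero. In the outcome $(\mu,p)$, add the binding constraints \eqref{eq:NB} for the edges in $\hat\mu_c$ and \eqref{eq:IR} for the endpoints covered by $\mu_c$. Each agent on $c$ appears once, and the average payoffs of these agents total $\sum_{e\in\mu_c}\alpha_e$. Thus $F_c(b')=0$.

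Outcomes with different unmatched agents are separated by a path, and outcomes with different matchings by a chain. Together with Lemma~\ref{lem:linear}, Step~2 gives the first sentences of (i) and (ii).

\emph{Step 3: a negative index.} If $\Sigma(c)<0$, the strict solutions of \eqref{eq:system} form a nonempty open set. In the construction of Lemma~\ref{lem:chain}, the number $\Delta_x(t)-y_x$ does not depend on wages or levels. We can therefore choose a strict solution for which the numbers $\Delta_x(t)$, for $x$ on $c$, are distinct. We can also ensure that both signs occur among them. On a path this is automatic: each endpoint satisfies \eqref{eq:IR} strictly and so has a positive payoff at $t$ when matched, which gives $\Delta_{x_0}(t)>0>\Delta_{x_N}(t)$. On a cycle, add a suitable common constant to all $y_x$.

Let $b'\in[b]$ be the resulting values. All constraints of Lemma~\ref{lem:linear} are strict for both outcomes, and all quantities are continuous in firm values. With the same wages, the properties just listed and \eqref{eq:off} thus hold on a neighborhood of $b'$. This completes (i) and shows that uniqueness fails there.

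\emph{Step 4: on this neighborhood the two outcomes have no join.} Suppose that they have one. By \eqref{eq:off} it matches only edges of $c$. Interior agents have positive payoffs at $t$ in both outcomes, so the join matches all of them. Its matching is therefore $\mu_c$ or $\hat\mu_c$. Evaluate all payoffs at $t$, and write $\Delta^\pm=\max\{\pm\Delta,0\}$. The join gives
\[
u_i+\Delta_i^+=\hat u_i+\Delta_i^-\ \text{ to worker }i,\qquad v_j-\Delta_j^+=\hat v_j-\Delta_j^-\ \text{ to firm }j.
\]
The joint payoff of a matched pair does not depend on the wage. If the join uses $\mu_c$, it follows that $\Delta_i^+=\Delta_j^+$ on each edge of $\mu_c$. Since $\Delta_i\ne\Delta_j$, both are nonpositive. A worker on $c$ who is not covered by $\mu_c$ earns zero in the join, so $\Delta_i^+=0$. A firm that is not covered has $\Delta_j=-\hat v_j\le0$. Hence no $\Delta_x$ is positive, a contradiction. If the join uses $\hat\mu_c$, the same argument with negative parts shows that no $\Delta_x$ is negative. This completes (ii).

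\emph{Step 5: the payoff of a lone wolf.} If $x$ is matched in one stable outcome and unmatched in another, it is an endpoint of a separating path $c$, and $\Sigma(c)\le0$. Exchanging the outcomes reverses the path, so we may take $x=x_0$. Its payoff at $t$ when matched is
\[
\rho_{x_0x_1}(t)+\bigl(\bar\Delta_{x_0}-\bar\rho_{x_0x_1}\bigr)\le\rho_{x_0x_1}(t)-\Sigma(c),
\]
because the term in parentheses is one of the slacks in \eqref{eq:system}. For any path with $\Sigma(c)\le0$, some solution puts the whole slack on this inequality, and Lemma~\ref{lem:chain} then attains the bound. Finally, the family of strata in (iii) is nonempty, since the empty matching is stable at low levels. This proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:offers}]
The number $\E_K[f\mid\delta\ge z]$ is a weighted average of $\E[f\mid P\cap\{\delta\ge z\}]$ over the cells $P$ of $\Pi_j$ that meet $\{\delta\ge z\}$. Choose a cell whose term is at least the average, and let $s$ minimize $\delta$ on $P\cap\{\delta\ge z\}$. Then $\delta(s)\ge z$ and $P\cap\{\delta\ge\delta(s)\}=P\cap\{\delta\ge z\}$, which gives \eqref{eq:threshold}. The claim about public information restates \eqref{eq:sigma}. For the last claim, take $\ell=0$ and $z=\min_Ka_{ij}$.
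\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:twoway}]
Each edge contains one worker, so the premiums in $\Sigma(c)$ can be grouped by worker. An interior worker contributes a sum of the form \eqref{eq:twoway}. An endpoint worker contributes, with his rent, $\sigma_{ij}^{0k}+\bar\rho_{ij}\ge0$. Hence $\Sigma(c)$ is at least the sum of the average rents of the endpoints that are firms, and in particular $\Sigma(c)\ge0$. If $x_0$ is a firm and $\Sigma(c)\le0$, then $\Sigma(c)=\bar\rho_{x_0x_1}=0$. Rents are nonnegative on $K$ and $\beta$ has full support, so $\rho_{x_0x_1}(t)=0$. Now apply Theorem~\ref{thm:exact}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Let $k\in I$. The expression maximized in \eqref{eq:sigma} equals the corresponding expression for $k=0$, which depends on $s_i$ only, minus $\tilde b_{kj}(s)$, which depends on $s_k$ only. Since $K$ is a product, the two parts can be maximized separately. Hence $\sigma_{ij}^{\ell k}=\sigma_{ij}^{\ell0}+\bar\rho_{jk}$.

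Substitute this in $\Sigma(c)$. For each edge $\{k,j\}$, the rent $\bar\rho_{jk}$ now appears once: as an endpoint term if $j$ is an endpoint, and through the other edge at $j$ otherwise. Therefore $\Sigma(c)=\sum_i\Sigma(c_i)$, where $i$ ranges over the workers on $c$ and $c_i$ is the path formed by $i$ and his neighbors. Paths with one edge have nonnegative indices by Lemma~\ref{lem:offers}, which gives the first claim. The formula follows from Lemma~\ref{lem:offers}, since firms' rents vanish under public information.
\end{proof}

\subsection{Proofs for Section~\ref{sec:bounded}}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Fix $i$, $j$, $k$ and a firm $\ell\ne j$, with $\delta$ and $f$ as in \eqref{eq:sigma}. For $s\in K$, let $\delta^*(s)$ be the maximum of $\delta$ on $\Pi_j(s)$. Take a cell $P$ of $\Pi_j$, and let $P^*$ be the subset of $P$ on which $\delta=\delta^*$. By \eqref{eq:kappa},
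\[
b_{ij}\le\E[b_{ij}\mid P^*]+\kappa(\delta^*-\delta)\qquad\text{on }P\setminus P^*.
\]
On $P^*$ the two sides have the same mean. Assumption~\ref{ass:news} gives $\E[b_{kj}\mid P^*]=\E[b_{kj}\mid P]$. So for $s\in P^*$,
\[
\delta(s)+\E[f\mid P^*]\ \ge\ \E[\delta+f\mid P]+(1-\kappa)\,\E[\delta^*-\delta\mid P].
\]
The left-hand side is at most the maximum in \eqref{eq:sigma}. Averaging over cells yields
\begin{equation}\label{eq:skim}
\sigma_{ij}^{\ell k}\ \ge\ (1-\kappa)\,\E[\delta^*-\delta\mid K]\ \ge\ 0 .
\end{equation}
Corollary~\ref{cor:twoway} applies.
\end{proof}

The next lemma serves for both Theorem~\ref{thm:lattice} and Proposition~\ref{prop:obs}. Step~1, the case $\kappa<\frac12$ of Step~2, and the recombination in Step~3 adapt the proofs of Lemma~11 and Theorem~6 in \citet{li}.

\begin{lemma}[Recombination]\label{lem:recombine}
Let two outcomes in $S(b)$ have the same unmatched agents, so that every separating chain is a cycle. Suppose that:
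\begin{enumerate}[label=(\alph*)]
\item for each edge $\{i,j\}$ of a separating cycle, with $\ell$ the other neighbor of $i$, the function $\delta_{ij\ell}$ is constant on each cell of $\Pi_j$;
\item equation \eqref{eq:news} holds whenever $k$ works for $j$ in one of the two outcomes;
\item every cell is a product set, or Assumption~\ref{ass:kappa} holds with $\kappa<\frac12$.
\end{enumerate}
Then the outcomes have a join and a meet that use only pairs from the two matchings.
\end{lemma}

\begin{proof}
\emph{Step 1: at each $s\in K$, the numbers $\Delta_x(s)$ agree on a separating cycle.} Take an edge $\{i,j\}$, and consider the outcome in which $i$ and $j$ are not together. By (a), the conditioning event in \eqref{eq:sigma} is the whole cell. The inequality $p_i-p_k\ge W$ from the proof of Lemma~\ref{lem:linear} then implies that the payoffs of $i$ and $j$ at $s$ sum to at least $a_{ij}(s)+\tilde b_{ij}(s)$, which is their joint payoff in the other outcome. Thus $\Delta_{x_r}(s)\ge\Delta_{x_{r-1}}(s)$ for all $r$. Since $x_N=x_0$, these numbers have a common value $d(s)$.

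\emph{Step 2: $d$ is constant on $K$.} Take a firm $j$ on the cycle, and let $i=\mu(j)$ and $k=\hat\mu(j)$, so that $i\ne k$.

Suppose that cells are product sets. If $s$ and $s'$ lie in one cell of any firm, so does $s''=(s_i,s'_{-i})$. Since $\Delta_i$ depends only on the type of $i$ and $\Delta_k$ only on that of $k$, we get $d(s)=d(s'')=d(s')$. So $\{s\in K:d(s)=d(t)\}$ is a union of cells of every firm, and it equals $K$ by minimality.

Suppose instead that $\kappa<\frac12$, and that $\gamma:=d(s)-d(s')>0$ for some $s,s'\in K$. The function $d=\Delta_j$ is constant on each cell of $\Pi_j$. Up to additive constants, $\Delta_i=-\delta_{ij\hat\mu(i)}$ and $\Delta_k=\delta_{kj\mu(k)}$. So worker $i$'s eagerness for $j$ is lower by $\gamma$ on $\Pi_j(s)$ than on $\Pi_j(s')$, and worker $k$'s is higher by $\gamma$. Averaging \eqref{eq:kappa} over the two cells gives
\[
\gamma=\Delta_j(s)-\Delta_j(s')=\bigl[\tilde b_{ij}(s)-\tilde b_{ij}(s')\bigr]+\bigl[\tilde b_{kj}(s')-\tilde b_{kj}(s)\bigr]\le2\kappa\gamma<\gamma,
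\]
a contradiction.

\emph{Step 3: recombination.} Divide the matched agents into \emph{groups}: the separating cycles, and the pairs matched in both outcomes. On each group, $\Delta_x(s)$ equals one number $d$ for all members $x$ and all $s\in K$. For a pair, $d$ is the difference in wages. Form one new outcome by following $(\hat\mu,\hat p)$ on the groups with $d>0$ and $(\mu,p)$ elsewhere, and form another by making the opposite choices. At every $s\in K$, and hence on average, these have the payoffs of a join and a meet.

Both satisfy \eqref{eq:IR}. Consider \eqref{eq:NB} for a pair $(i,j)$. If $i$ and $j$ are in the same group, or one of them is unmatched, the new outcome treats both exactly as one original outcome does, and the constraint is inherited.

Otherwise they are in different groups, so neither original outcome matches them together. We claim that $\sigma_{ij}^{\ell k}$ is the same for all $\ell\in\{\mu(i),\hat\mu(i)\}$ and $k\in\{\mu(j),\hat\mu(j)\}$. Since $\Delta_i$ is constant on $K$, changing $\ell$ adds a constant to $\delta$ on $K$, which does not affect \eqref{eq:sigma}. By (b), $k$ enters \eqref{eq:sigma} only through the function $\tilde b_{kj}-\bar b_{kj}$. This function is the same on $K$ for both choices of $k$, since $\Delta_j$ is constant. So \eqref{eq:NB} has the same right-hand side in all four outcomes. It holds in the new ones because, for real numbers, both $\max\{u,\hat u\}+\min\{v,\hat v\}$ and $\min\{u,\hat u\}+\max\{v,\hat v\}$ are at least $\min\{u+v,\hat u+\hat v\}$.
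\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
A separating cycle has $\Sigma(c)\le0$ by Lemma~\ref{lem:chain}. By \eqref{eq:skim}, each of its premiums is therefore zero. Since $\kappa<1$, \eqref{eq:skim} then gives $\delta=\delta^*$ on $K$ for each edge. This is condition (a) of Lemma~\ref{lem:recombine}. Conditions (b) and (c) hold by hypothesis.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) Take Example~\ref{ex:two} with $\kappa_A=\kappa_B=\kappa>1$. Assumption~\ref{ass:news} is vacuous with one worker. The path $(A,i,B)$ has a negative index, so Theorem~\ref{thm:exact} applies.

(ii) There are workers $1,2$ and uninformed firms $A,B$. Worker $1$ has equally likely types $\theta\in\{-1,1\}$, and his true type is $1$. Worker $2$ has one type. Let
\[
a_{1A}=2+\theta,\qquad b_{1A}=2-\theta,\qquad b_{1B}=2+\theta,
\]
and let all other values be $2$. Both assumptions hold with $\kappa=1$. Every $\alpha_{ij}$ equals $4$, and every premium with $\ell\ne0$ is zero. The only nonzero average rent is $\bar\rho_{1A}=1$. An unmatched worker and an unmatched firm would violate \eqref{eq:NB}, since $\sigma_{ij}^{00}\ge-1$ by Lemma~\ref{lem:offers}. So every stable outcome matches all four agents.

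By Lemma~\ref{lem:linear}, the matching $\{1A,2B\}$ is stable with both wages $0$, and $\{1B,2A\}$ is stable with both wages $\frac12$. The payoffs $(u_1,u_2;v_A,v_B)$ at $t$ are $(3,2;2,2)$ and $(\frac52,\frac52;\frac32,\frac32)$. A join would have total payoff $\frac{17}2$. But total payoff at $t$ is $9$ under the first matching and $8$ under the second, whatever the wages.

(iii) There are workers $1,2,3$ and firms $A,B,C$. Workers $1$ and $2$ have types in $\{0,1\}$, worker $3$ has one type, and the prior is uniform. Firms $A$ and $B$ know the profile. Firm $C$ cannot distinguish $(0,0)$ from $(1,1)$, and otherwise knows the profile. Let $t=(1,1)$, so that $K=\{(0,0),(1,1)\}$. With $\theta$ denoting the worker's type, the values are
\[
\begin{array}{l|cc}
\text{pairs} & a_{ij} & b_{ij}\\\hline
1A,\ 2B & 1 & \theta\\
1B,\ 2A & 2\theta & 1-\theta\\
1C,\ 3C & 0 & 1\\
2C,\ 3A,\ 3B & 0 & -1
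\end{array}
\]
Each eagerness is constant or varies by $2$, and each firm value varies by at most $1$. So Assumption~\ref{ass:kappa} holds with $\kappa=\frac12$. Each firm is fully informed or has constant values. This gives Assumption~\ref{ass:news}, and it also shows that an outcome is Bayesian stable exactly when it is stable in the complete-information assignment game at both profiles in $K$. A stable outcome of an assignment game maximizes total surplus \citep{ss}. At $t$ the maximum is $5$, and it is attained only by $\mu=\{1A,2B,3C\}$ and $\hat\mu=\{1B,2A,3C\}$. Every outcome in the stratum therefore matches all agents.

Take $\mu$ with wages $(0,0,1)$ and $\hat\mu$ with wages $(0,0,0)$. At the profile $(\theta,\theta)$, their payoffs $(u_1,u_2,u_3;v_A,v_B,v_C)$ are
\[
(1,1,1;\ \theta,\theta,0)\qquad\text{and}\qquad(2\theta,2\theta,0;\ 1-\theta,1-\theta,1).
\]
The four rows of the table have surpluses $1+\theta$, $1+\theta$, $1$ and $-1$, so both outcomes are stable. A join must give the workers $(2,2,1)$ at $t$. Under $\mu$ this requires wages $(1,1,1)$, and then firm $A$ earns $-1$ at $(0,0)$. Under $\hat\mu$ it requires wages $(0,0,1)$, and then worker $1$ and firm $C$ both earn zero at $(0,0)$ and block. So there is no join.
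\end{proof}

\subsection{Proofs for Section~\ref{sec:further}}

Fix $i,j,\ell,k,k'$ as in \eqref{eq:twoway}, and write $\delta=\delta_{ij\ell}$, $f=b_{ij}-b_{kj}$ and $f'=b_{i\ell}-b_{k'\ell}$. Since $\delta_{i\ell j}=-\delta$, two applications of \eqref{eq:threshold} give, for every $z\in\delta(K)$,
\begin{equation}\label{eq:cut}
\sigma_{ij}^{\ell k}+\sigma_{i\ell}^{jk'}\ \ge\ \bigl(\E_K[f\mid\delta\ge z]-\bar f\,\bigr)+\bigl(\E_K[f'\mid\delta\le z]-\bar f'\bigr).
\end{equation}
At the largest value of $z$ the second term vanishes. So if $U$ is the subset of $K$ on which $\delta$ is largest,
\begin{equation}\label{eq:top}
\E[f\mid U]\ge\bar f\quad\text{implies \eqref{eq:twoway}, for every }k'.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:onesided}]
By Corollary~\ref{cor:twoway}, it suffices to verify \eqref{eq:twoway}.

Suppose that (a) holds. By Lemma~\ref{lem:offers}, each premium is at least its value under public information. Under public information Assumption~\ref{ass:news} holds, because no workers are linked. The derivation of \eqref{eq:skim} uses \eqref{eq:kappa} only for the triple concerned, so both premiums are nonnegative.

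Suppose that (b) holds. As no workers are linked, $b_{kj}$ and $b_{k'\ell}$ cancel from the right-hand side of \eqref{eq:cut}. Let $z$ be the largest element of $\delta(K)$ with $\E_K[b_{ij}\mid\delta\ge z]\ge\bar b_{ij}$. It exists because the smallest element qualifies. It remains to show that $\E_K[b_{i\ell}\mid\delta\le z]\ge\bar b_{i\ell}$. If this fails, then $z$ is not the largest element of $\delta(K)$, and within $K$ the mean of $b_{i\ell}$ is strictly higher on $\{\delta>z\}$ than on $\{\delta\le z\}$. By the choice of $z$, the mean of $b_{ij}$ is strictly lower on the first set than on the second. The same is then true of $\omega b_{ij}-(1-\omega)b_{i\ell}$, contrary to (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vertical}]
Condition \eqref{eq:twoway} is symmetric in $(j,k)$ and $(\ell,k')$, so assume that $w_j\ge w_\ell$. Then $\delta$ is nondecreasing in $s_i$, and $U$ has the form $K\cap\{s_i\ge\theta\}$. Let $m:=\min_Ub_{ij}$. By monotonicity of $\phi$, we have $b_{ij}\le m$ on $K\setminus U$, so $\E[b_{ij}\mid U]\ge\bar b_{ij}$. If $k=0$ or $k$ is not linked to $i$, this gives $\E[f\mid U]\ge\bar f$.

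If $k$ is linked to $i$, then $b_{kj}$ and $b_{ij}$ have the same distribution given $K$. Thus $\bar f=0$, and
\[
\E[(b_{kj}-m)\mathbf 1_U\mid K]\le\E[(b_{kj}-m)^+\mid K]=\E[(b_{ij}-m)^+\mid K]=\E[(b_{ij}-m)\mathbf 1_U\mid K].
\]
Again $\E[f\mid U]\ge\bar f$. Apply \eqref{eq:top} and Corollary~\ref{cor:twoway}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
\emph{Sufficiency.} The positive claim in (ii) follows from Theorem~\ref{thm:onesided}. For (i), let $i$ be an interior worker of a path, with neighbors $j$ and $\ell$, whose other neighbors are $k$ and $k'$. On a path, $k$ and $k'$ cannot be the same worker. So one of them, say $k$, is $0$ or is not linked to $i$. Then $\E[b_{kj}\mid U]=\bar b_{kj}$, and comonotonicity gives $\E[b_{ij}\mid U]\ge\bar b_{ij}$. By \eqref{eq:top}, the two premiums of worker $i$ have a nonnegative sum. The proof of Corollary~\ref{cor:twoway} now applies to every path, and parts (i) and (iii) of Theorem~\ref{thm:exact} give the claim.

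\emph{Necessity.} Let $i$ be linked to $k$ and to $k'$, where $k\ne k'$ in (i) and $k=k'$ in (ii). All probabilities are conditional on $K$, and information is public.

There is an event $X$, determined by $s_i$, that is independent of neither $s_k$ nor $s_{k'}$. To see this, choose types $\theta$ and $\theta'$ such that $\{s_i=\theta\}$ is not independent of $s_k$ and $\{s_i=\theta'\}$ is not independent of $s_{k'}$. If neither event serves as $X$, then the first is independent of $s_{k'}$ and the second of $s_k$. They are then disjoint, and their union serves.

Let $\pi\in(0,1)$ be the probability of $X$. Choose functions $g(s_k)$ and $g'(s_{k'})$ whose means are strictly higher on $X$ than on its complement. For two firms $j\ne\ell$ and a number $M>0$, put
\[
a_{ij}=\mathbf 1_X,\qquad b_{kj}=Mg,\qquad b_{k'\ell}=-Mg',
\]
and set all other values to zero. These values are comonotone, because firms' values of worker $i$ are constant and every other worker's eagerness is constant. For large $M$, Lemma~\ref{lem:offers} gives
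\begin{align*}
\sigma_{ij}^{\ell k}&=\max\bigl\{-\pi,\ 1-\pi-M(\E_K[g\mid X]-\bar g)\bigr\}=-\pi,\\
\sigma_{i\ell}^{jk'}&=\max\bigl\{\pi-1,\ \pi+M(\E_K[g'\mid T\setminus X]-\bar g')\bigr\}=\pi-1 .
\end{align*}
The premiums of all workers other than $i$ are zero, and so are the rents of all agents other than $i$. In (i), take a third firm $j_0$. The path $(j_0,k,j,i,\ell,k')$ has index $-1$ and has a firm as an endpoint. In (ii), the cycle $(j,i,\ell,k,j)$ has index $-1$. Theorem~\ref{thm:exact} gives the failures on an open set that meets $[b]$, and every member of $[b]$ is comonotone.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:obs}]
Let $c$ separate two observable outcomes. For each edge $e=\{i,j\}$, the type of $i$ is constant on each cell of $\Pi_j$. The expression maximized in \eqref{eq:sigma} is therefore $\delta+\tilde b_{ij}-\tilde b_{kj}$, whose mean on $K$ is $\bar\delta+\bar f$. Hence $\sigma_e\ge0$ and $\Sigma(c)\ge0$. By Step~2 in the proof of Theorem~\ref{thm:exact}, $b\in\cH$. So for $b\notin\cH$ the observable outcomes share a matching, and Lemma~\ref{lem:linear} gives the rest of (i).

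For (ii), observability implies conditions (a) and (b) of Lemma~\ref{lem:recombine}, and (c) is assumed. The join and the meet are observable because they use only pairs from the two matchings.

For (iii), take the market in the proof of Proposition~\ref{prop:sharp}(iii). Firms $A$ and $B$ are fully informed, and in every stable outcome firm $C$ employs worker $3$, who has a single type.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Chen and Hu(2024)]{ch}
Chen, Y.-C., and G. Hu (2024). Bayesian stable states. \emph{Games and Economic Behavior} 145, 102--116.

\bibitem[Demange and Gale(1985)]{dg}
Demange, G., and D. Gale (1985). The strategy structure of two-sided matching markets. \emph{Econometrica} 53, 873--888.

\bibitem[Hu(2026)]{hu}
Hu (2026). Paper on the structure of Bayesian stable matchings without transfers, cited here as described in Li (2026).

\bibitem[Knuth(1976)]{knuth}
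Knuth, D. E. (1976). \emph{Mariages stables}. Les Presses de l'Universit\'e de Montr\'eal.

\bibitem[Li(2026)]{li}
Li, X. (2026). Lone wolves and lattices in Bayesian matching with transfers. arXiv:2611.34524.

\bibitem[Liu(2020)]{liu}
Liu, Q. (2020). Stability and Bayesian consistency in two-sided markets. \emph{American Economic Review} 110, 2625--2666.

\bibitem[Liu et~al.(2014)]{lmps}
Liu, Q., G. J. Mailath, A. Postlewaite, and L. Samuelson (2014). Stable matching with incomplete information. \emph{Econometrica} 82, 541--587.

\bibitem[McVitie and Wilson(1970)]{mw}
McVitie, D. G., and L. B. Wilson (1970). Stable marriage assignment for unequal sets. \emph{BIT} 10, 295--309.

\bibitem[Peralta(2025)]{peralta}
Peralta, E. (2025). Lone wolves just got lonelier. \emph{Games and Economic Behavior}, 55--61. doi:10.1016/j.geb.2025.03.010.

\bibitem[Rochet(1987)]{rochet}
Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics} 16, 191--200.

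\bibitem[Shapley and Shubik(1971)]{ss}
Shapley, L. S., and M. Shubik (1971). The assignment game I: The core. \emph{International Journal of Game Theory} 1, 111--130.

\end{thebibliography}

\end{document}
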